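\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Bool}{Bool}
\newcommand{\mc}{\mathcal}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\title{Bounds for Locally Consistent Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a concept class $\mc C$, the sets which agree with some concept on any $m$ points form the least hypothesis class $\mc H_m$ of consistency dimension at most $m$. When $m$ exceeds the Littlestone dimension $d$ of $\mc C$, the class $\mc H_m$ is known to have Littlestone dimension $d$ as well. We ask what happens for smaller $m$, and find two transitions, at the VC-dimension $v$ and near $2v$. The Littlestone dimension of $\mc H_m$ may be infinite for $m\le v$. It is finite for all $m>v$, and for large $v$ its worst case is doubly exponential in $d$ until $m=(2-o(1))v$. It can still be exponential at $m=2v-2$, but it is linear in $d$ from $m=2v$ on. The dual Littlestone dimension, in contrast, grows by a factor of at most $O(v)$ for every $m>v$.

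As applications, we find the least consistency dimension which can always be attained by a stable hypothesis class, show that strong consistency dimension requires about twice as much, and close a gap in a theorem of Malliaris, Medrano Mart\'in del Campo and Moran on $\epsilon$-saturation.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mc C$ be a nonempty collection of subsets of a set $X$, called \emph{concepts}. In query learning, a learner identifies an unknown concept by proposing hypotheses from a class $\mc H\supseteq\mc C$ and receiving counterexamples, and perhaps also by asking about the membership of individual points. Chase and Freitag \cite{CF} showed that boundedly many queries suffice exactly when two quantities are finite: the Littlestone dimension $\Ldim(\mc C)$ \cite{Lit} and the consistency dimension $\C(\mc C,\mc H)$ \cite{BCGS}. Classes of finite Littlestone dimension will be called \emph{stable}, as in model theory.

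Among the hypothesis classes with $\C(\mc C,\mc H)\le m$ there is a least one. It is the class $\mc H_m$ of all sets which, on any $m$ points, agree with some concept. Lowering $m$ improves the query bounds of \cite{CF}, but it enlarges $\mc H_m$. By \cite[Theorem 2.14]{CF}, the enlargement does not raise the Littlestone dimension as long as $m>\Ldim(\mc C)$. Our question concerns the remaining values of $m$.
\begin{quote}
\emph{How far can $m$ be lowered before $\mc H_m$ ceases to be stable, and how large does its Littlestone dimension become on the way?}
\end{quote}

The answer depends on the VC-dimension. Let $L(v,m,d)$ be the supremum of $\Ldim(\mc H_m)$ over all $\mc C$ with $\VC(\mc C)\le v$ and $\Ldim(\mc C)\le d$. Theorem \ref{main} gives the following for fixed $v$ and $m$, as $d\to\infty$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\text{range of } m & L(v,m,d)\\ \hline
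m\le v & \infty\\
m>v & \text{at most } 2^{2^{O(d)}}\\
v<m\le (2-o(1))v,\ v\text{ large} & 2^{2^{\Theta(d)}}\\
v<m\le 2v-2 & \text{at least } 2^{\Omega(d)}\\
m\ge 2v & \Theta(d)
\end{array}
\]
We do not determine the exact order of growth for the $o(v)$ values of $m$ just below $2v$. Whether the growth is linear is left undecided only for $m=2v-1$.

Besides \cite{CF}, the closest earlier work is that of Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM}, who call the members of $\mc H_m$ \emph{$m$-realizable}. When $m$ is a sufficiently large constant multiple of $v$, they use $\epsilon$-nets and a minimax theorem to express such sets as majority votes of concepts, and stability follows. No argument of this kind can work for $m<2v$, since a member of $\mc H_m$ then need not be a Boolean combination of concepts at all (Example \ref{notboolean}).

In section \ref{secdual} we therefore take a different route, through the dual Littlestone dimension. We show that passing from $\mc C$ to $\mc H_{v+1}$ multiplies it by at most $O(v)$. The recent duality theorem of Hatami and Lalov \cite{HL} converts this into the doubly exponential upper bound. In section \ref{secbool} we prove that any labeling which can be matched by a concept on every $2v$ points is matched everywhere by a Boolean combination of boundedly many concepts. This is a two-sided relative of Matou\v{s}ek's $(p,q)$-theorem \cite{Mat}, and the number $2v$ is optimal for every $v$. Section \ref{seclower} contains the lower bounds.

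In section \ref{secapp} we return to learning. A stable class always has a stable hypothesis class of consistency dimension at most $v+1$, and this is optimal. For strong consistency dimension the corresponding number lies between $2v-2$ and $2v$. We also show that the $\epsilon$-saturation of a stable class is stable for all $\epsilon\le 1/(v+1)$. In \cite{MMM} this is proved for $\epsilon<1/(Cv)$, with a numerical constant $C<20$, and it is shown that the VC-dimension can be unbounded once $\epsilon>1/(v+1)$.

\section{Stability above the VC-dimension}\label{secdual}

\subsection{Consistency and dimension}

Sets are identified with their characteristic functions. The \emph{trace} of a set $f$ on $Y$ is $f\cap Y$. We write $\sigma\preceq\rho$ if the string $\sigma$ is a prefix of $\rho$, and $\log$ is to base $2$.

\begin{defn}
A partial function $A\colon X\to\{0,1\}$ is \emph{$m$-consistent} with $\mc C$ if each of its restrictions to at most $m$ points extends to a concept. Let $\mc H_m=\mc H_m(\mc C)$ be the class of total $m$-consistent functions, and let $\mc H_\infty=\bigcap_m\mc H_m$.

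The \emph{consistency dimension} $\C(\mc C,\mc H)$ is the least $m$ with $\mc H_m\subseteq\mc H$. The \emph{strong consistency dimension} $\SC(\mc C,\mc H)$ is the least $m$ such that every $m$-consistent partial function extends to a member of $\mc H$.
\end{defn}

The classes $\mc H_m$ decrease as $m$ grows. The class $\mc H_\infty$ is the closure of $\mc C$ in $\{0,1\}^X$, and it has the same traces as $\mc C$ on finite sets.

\begin{defn}
The \emph{Littlestone dimension} $\Ldim(\mc F)$ is the supremum of those $D$ for which there are points $x_\sigma$, $\sigma\in\{0,1\}^{<D}$, and sets $f_\rho\in\mc F$, $\rho\in\{0,1\}^D$, with $f_\rho(x_\sigma)=i$ whenever $\sigma i\preceq\rho$. The \emph{dual Littlestone dimension} $\Ldim^*(\mc F)$ is defined in the same way with sets $f_\sigma$ and points $x_\rho$, where now $f_\sigma(x_\rho)=i$ whenever $\sigma i\preceq\rho$.
\end{defn}

\begin{fact}\cite[Theorem 1.1]{HL}\label{duality}
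Every class $\mc F$ satisfies $\Ldim(\mc F)\le\frac32\cdot 9^{\Ldim^*(\mc F)}$. Applied to the dual class, this gives $\Ldim^*(\mc F)\le\frac32\cdot 9^{\Ldim(\mc F)}$.
\end{fact}

Let $\Bool_K(\mc F)$ be the class of all Boolean combinations $G(f_1,\dots,f_K)$, where $f_i\in\mc F$ and $G\colon\{0,1\}^K\to\{0,1\}$.

\begin{fact}\cite{ABMS,GGKM}\label{closure}
$\Ldim(\Bool_K(\mc F))=O_K(\Ldim(\mc F)+1)$.\footnote{For a single $G$, and $\Ldim(\mc F)\le d$ with $d\ge1$, the bound in \cite{GGKM} is $O(Kd\log(K+1))$. There are $2^{2^K}$ choices of $G$, and $\Ldim(\mc F\cup\mc F')\le\Ldim(\mc F)+\Ldim(\mc F')+1$, for instance by \cite[Proposition 2.2 and Lemma 2.5]{CF}.}
\end{fact}

\subsection{Locally consistent sets on a good set}

Let $Z\subseteq X$ be finite and nonempty, let $\nu(f)=|f\cap Z|/|Z|$, and let $0<\epsilon<\frac12$. Following Malliaris and Shelah \cite{MS}, call $Z$ \emph{$\epsilon$-good} if every $c\in\mc C$ has $\nu(c)\le\epsilon$ or $\nu(c)\ge1-\epsilon$. Members of $\mc H_m$ can split a good set evenly. The next lemma says that they can do so in only a few essentially different ways.

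\begin{lem}\label{good}
Suppose that $\VC(\mc C)<m$ and that $Z$ is $\epsilon$-good. Then any list of $m+3$ members of $\mc H_m$ has two entries $f,f'$ with $\nu(f\sd f')\le m2^{m+1}\epsilon$.
\end{lem}

\begin{proof}
Call a concept $c$ \emph{small} if $\nu(c)\le\epsilon$, and \emph{large} otherwise. For $f\in\mc H_m$, let $a(f)$ be the largest $a\in\{-1,0,\dots,m\}$ such that
\begin{enumerate}
\item[(i)] every subset of $f$ of size at most $a$ is contained in a small concept.
\end{enumerate}
For $a=a(f)$ we also have that
\begin{enumerate}
\item[(ii)] every subset of $X\setminus f$ of size at most $m-1-a$ is disjoint from a large concept.
\end{enumerate}
This is vacuous if $a=m$. Otherwise some $P\subseteq f$ with $|P|\le a+1$ lies in no small concept. Given $Q\subseteq X\setminus f$ with $|Q|\le m-1-a$, some concept agrees with $f$ on $P\cup Q$, and that concept must be large.

Two entries $f,f'$ of the list have the same value $a$. By symmetry it is enough to show that $\nu(f\setminus f')\le m2^m\epsilon$. Suppose not, and draw $y_1,\dots,y_m$ independently and uniformly from $Z\cap(f\setminus f')$. For each $I\subseteq\{1,\dots,m\}$ choose a concept $c_I$ as follows. If $|I|\le a$, use (i) for $f$ to choose a small concept containing the $y_i$ with $i\in I$, as a function of these points alone. If $|I|>a$, use (ii) for $f'$ to choose a large concept omitting the $y_i$ with $i\notin I$, again as a function of these points alone.

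Each $y_i$ not used in choosing $c_I$ is independent of $c_I$. For such $i$, the equivalence $y_i\in c_I\Leftrightarrow i\in I$ therefore fails with probability at most $\epsilon/\nu(f\setminus f')<1/(m2^m)$. With positive probability it holds for all $i$ and $I$. Then $y_1,\dots,y_m$ are distinct and shattered by $\mc C$, a contradiction.
\end{proof}

\subsection{Bounding the dual dimension}

We now find, among the leaves of a deep dual tree for $\mc H_m$, a good set which the tree splits in many ways.

\begin{thm}\label{dual}
Suppose that $\VC(\mc C)=v$ and $\Ldim^*(\mc C)=d^*<\infty$. Then
\[
\Ldim^*(\mc H_{v+1})\le(6v+20)(d^*+1).
\]
\end{thm}

\begin{proof}
Put $m=v+1$, $J=2m+8$, $\epsilon=2^{-(3m+7)}$ and $\eta=2^{-(m+3)}/J$. Since $mJ<2^{m+3}$, we have $\eta>m2^{m+1}\epsilon$.

For nonempty $Z\subseteq X$, let $r(Z)\in\{0,\dots,d^*\}$ be the dual Littlestone dimension of the class of traces of $\mc C$ on $Z$. The function $r$ is monotone. If a concept cuts $Z$ into two nonempty parts, then $r$ is smaller on one of the parts than on $Z$, since otherwise we could join two trees of depth $r(Z)$ under that concept.

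Let $f_\sigma\in\mc H_m$ and $x_\rho\in X$ witness $\Ldim^*(\mc H_m)\ge D$. The $x_\rho$ are distinct. For $|\sigma|\le D$ let $X_\sigma=\{x_\rho\mid\sigma\preceq\rho\}$ and $h(\sigma)=D-|\sigma|$. Among all pairs with $\emptyset\ne Z\subseteq X_\sigma$, choose $(\sigma,Z)$ maximizing
\[
\Phi(\sigma,Z)=|Z|\cdot 2^{-h(\sigma)/2}\cdot\epsilon^{r(Z)},
\]
and let $\nu$ be the uniform measure on $Z$.

The set $Z$ is $\epsilon$-good. Indeed, if $\epsilon<\nu(c)<1-\epsilon$, then replacing $Z$ by a part $Z\cap c$ or $Z\setminus c$ on which $r$ drops would increase $\Phi$. Comparing $(\sigma,Z)$ with $(\tau,Z\cap X_\tau)$ also gives
\begin{equation}\label{decay}
\nu(X_\tau)\le2^{-j/2}\qquad\text{whenever }\sigma\preceq\tau\text{ and }|\tau|=|\sigma|+j.
\end{equation}

We claim that $h(\sigma)<J$. Suppose otherwise. Let $\sigma_0=\sigma$, and for $j<J$ let $\sigma_{j+1}$ be a child of $\sigma_j$ for which $\nu(X_{\sigma_{j+1}})$ is largest. Write $\mu_j=\nu(X_{\sigma_j})$, so that $\mu_0=1$ and $\mu_{j+1}\ge\mu_j/2$. Call $j<J$ \emph{splitting} if $\mu_j-\mu_{j+1}\ge\eta$. If there were at most $m+2$ splitting indices, we would have
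\[
\mu_J\ge2^{-(m+2)}-J\eta=2^{-(m+3)}>2^{-J/2},
\]
contrary to \eqref{decay}. So there are at least $m+3$ of them.

Let $i<j$ be splitting. Then $f_{\sigma_i}$ is constant on $X_{\sigma_j}$, whereas $f_{\sigma_j}$ is $0$ on $X_{\sigma_j0}$ and $1$ on $X_{\sigma_j1}$. Both of these sets have measure at least $\eta$. Hence $\nu(f_{\sigma_i}\sd f_{\sigma_j})\ge\eta$. This contradicts Lemma \ref{good} and proves the claim.

Finally, comparing with the root $\langle\rangle$ and the set of all leaves,
\[
2^{D/2}\epsilon^{d^*}\le\Phi(\langle\rangle,X_{\langle\rangle})\le\Phi(\sigma,Z)\le2^{h(\sigma)/2}<2^{J/2}.
\]
Thus $D<2m+8+(6m+14)d^*\le(6v+20)(d^*+1)$.
\end{proof}

\begin{cor}\label{upper}
If $\Ldim(\mc C)=d<\infty$ and $m>\VC(\mc C)$, then $\Ldim(\mc H_m)\le2^{2^{O(d)}}$, with an absolute implied constant.
\end{cor}

\begin{proof}
Let $v=\VC(\mc C)\le d$. We have $\mc H_m\subseteq\mc H_{v+1}$. Apply Fact \ref{duality} to $\mc C$, then Theorem \ref{dual}, then Fact \ref{duality} to $\mc H_{v+1}$.
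\end{proof}

In particular, stability of a class of VC-dimension $v$ is determined by its traces on sets of size at most $v+1$. If two classes have the same such traces, then each lies in the class $\mc H_{v+1}$ of the other. Their dual Littlestone dimensions thus agree up to a factor $O(v)$. We will see in section \ref{seclower} that their Littlestone dimensions can nevertheless be two exponentials apart.

\section{Boolean combinations at twice the VC-dimension}\label{secbool}

The proof in this section follows the scheme of Alon and Kleitman \cite{AK}: a fractional statement comes first, and minimax and $\epsilon$-nets then give a bounded cover. The objects to be covered are pairs of oppositely labeled points. Matou\v{s}ek's fractional Helly theorem \cite{Mat}, applied to such pairs, would give the next lemma with $2v+2$ in place of $2v$. We use a Ramsey argument to reach the optimal value.

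Given a partial function $A$, let $\Omega_A$ be the set of pairs $e=(e^0,e^1)$ with $A(e^0)=0$ and $A(e^1)=1$. A concept $c$ \emph{fits} $e$ if $c(e^0)=0$ and $c(e^1)=1$.

\begin{lem}\label{fractional}
For each $v\ge1$ there is $\beta>0$ with the following property. Suppose that $\VC(\mc C)\le v$, that $A$ has finite domain and is $2v$-consistent with $\mc C$, and that $\lambda$ is a probability measure on $\Omega_A$. Then some concept fits a set of pairs of measure at least $\beta$.
\end{lem}

\begin{proof}
Define the \emph{color} of a sequence $(w_0,\dots,w_v)$ of pairs to be the set of all $(\tau,z)\in\{0,1\}^{v+1}\times\{0,1\}^{v+1}$ such that some $c\in\mc C$ has $c(w_i^{\tau_i})=z_i$ for every $i$. By Ramsey's theorem there is $N=N(v)$ such that every sequence of $N$ pairs has a subsequence of length $2v+1$ whose subsequences of length $v+1$ all have the same color. Let $\beta=N^{-(v+1)}$, and suppose that every concept fits a set of measure less than $\beta$.

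Draw $e_1,\dots,e_N$ independently from $\lambda$. For each set $I$ of $v$ indices, use $2v$-consistency to choose a concept $c_I$ fitting the $e_i$ with $i\in I$, as a function of these pairs alone. For $j\notin I$, the probability that $c_I$ fits $e_j$ is less than $\beta$. There are at most $N^{v+1}$ choices of $(I,j)$, so we may fix an outcome in which none of these events occurs.

Pass to a subsequence as above, and name its terms, in order,
\[
u_0,\ s_1,\ u_1,\ \dots,\ s_v,\ u_v.
\]
There is a concept $c$ which fits every $s_i$ and no $u_i$. For each $i$ choose $\tau_i$ with $c(u_i^{\tau_i})=1-\tau_i$. We claim that $(\tau,z)$ belongs to the common color for every $z$.

For $z=\tau$ this holds because $A$ is $(v+1)$-consistent. Otherwise fix $j$ with $z_j\ne\tau_j$, and let
\[
w_i=\begin{cases}
u_i & z_i\ne\tau_i,\\
s_{i+1} & z_i=\tau_i\text{ and }i<j,\\
s_i & z_i=\tau_i\text{ and }i>j.
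\end{cases}
\]
The terms $w_0,\dots,w_v$ occupy strictly increasing positions, and $c(w_i^{\tau_i})=z_i$ for all $i$. This proves the claim. Since $(u_0,\dots,u_v)$ has the common color, $\mc C$ shatters the $v+1$ points $u_i^{\tau_i}$, a contradiction.
\end{proof}

\begin{thm}\label{boolean}
For each $v\ge1$ there is $K$ such that, whenever $\VC(\mc C)\le v$, every partial function which is $2v$-consistent with $\mc C$ extends to a member of $\Bool_K(\mc H_\infty)$. That is, $\SC(\mc C,\Bool_K(\mc H_\infty))\le2v$.
\end{thm}

\begin{proof}
First let $A$ be $2v$-consistent with finite domain. We may assume that $A$ takes both values, as the constants are Boolean combinations. Each concept determines the subset of $\Omega_A$ which it fits. By the Sauer--Shelah lemma these subsets have at most $(2n+1)^v$ traces on any $n$ pairs. So their VC-dimension is bounded in terms of $v$, and by \cite{Ass} so is their dual VC-dimension.

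By Lemma \ref{fractional} and the minimax theorem, there is a finitely supported probability measure on $\mc C$ under which each pair is fitted with probability at least $\beta$. The $\epsilon$-net theorem \cite{HW}, applied to the dual system, gives concepts $c_1,\dots,c_K$ such that every pair is fitted by one of them, with $K$ depending only on $v$. Then $A$ is extended by
\[
\bigcup_{x\,:\,A(x)=1}\ \bigcap_{i\,:\,x\in c_i}c_i .
\]

For general $A$, note that $\Bool_K(\mc H_\infty)$ is compact, being a finite union of continuous images of $(\mc H_\infty)^K$. It contains an extension of every finite restriction of $A$, and hence an extension of $A$.
\end{proof}

Since $\Ldim(\mc H_\infty)=\Ldim(\mc C)$, Fact \ref{closure} gives the following.

\begin{cor}\label{linear}
If $v,d\ge1$, $\VC(\mc C)\le v$ and $\Ldim(\mc C)\le d$, then $\Ldim(\mc H_{2v})=O_v(d)$.
\end{cor}

The number $2v$ in Theorem \ref{boolean} cannot be lowered, even for stable classes and total functions.

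\begin{exam}\label{notboolean}
Partition $X$ into infinite sets $P$ and $Q$. Let $\mc C$ consist of the subsets of $P$ of size at most $v-1$, together with the complements in $X$ of the subsets of $Q$ of size at most $v-1$. No concept contains a point of $Q$ and omits a point of $P$, so a shattered set lies within $P$ or within $Q$. On $v+1$ points of $P$ there is no trace of size $v$, and on $v+1$ points of $Q$ there is no trace of size $1$. Thus $\VC(\mc C)\le v$.

Any $2v-1$ points include at most $v-1$ from $P$ or at most $v-1$ from $Q$, so $P\in\mc H_{2v-1}$. But the members of $\mc H_\infty$ are finite or cofinite, so $P$ is not a finite Boolean combination of them.
\end{exam}

\section{Lower bounds from the branches of a tree}\label{seclower}

Throughout this section, $X$ is the set of nonempty binary strings of length at most $N$. The \emph{branch} of $\rho\in\{0,1\}^N$ is the set $\{x\in X\mid x\preceq\rho\}$. The class of branches has VC-dimension $1$ and Littlestone dimension $N$, the latter witnessed by $x_\sigma=\sigma1$. We will construct classes of much smaller Littlestone dimension with which every branch is $m$-consistent. The difficulty is to keep their VC-dimension below $m$.

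To bound Littlestone dimension, we combine Fact \ref{closure} with a simple observation.

\begin{lem}\label{degree}
If every point lies in at most $n$ members of $\mc F$, where $n\ge1$, then $\Ldim(\mc F)\le1+\log n$.
\end{lem}

\begin{proof}
The point at the root of a tree of depth $D\ge1$ lies in $2^{D-1}$ distinct members of $\mc F$.
\end{proof}

\subsection{One exponential}

\begin{prop}\label{single}
For all $v\ge3$ and $N\ge2$ there is a class $\mc C$ with $\VC(\mc C)\le v$, $\Ldim(\mc C)=O_v(\log N)$ and $\Ldim(\mc H_{2v-2})\ge N$.
\end{prop}

\begin{proof}
The \emph{cone} of $w\in X$ is $\{x\in X\mid w\preceq x\}$. It \emph{hangs off} $\rho$ if the parent of $w$ is a prefix of $\rho$ and $w$ is not. The cones hanging off $\rho$ partition the complement of its branch. Let $\mc C$ consist of
\begin{enumerate}
\item[(a)] the sets of at most $v-1$ points on a common branch, and
\item[(b)] the complements of unions of at most $v-2$ cones hanging off a common $\rho$.
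\end{enumerate}
Given a branch and at most $2v-2$ points, either at most $v-1$ of the points are on the branch or at most $v-2$ are off it. So every branch is $(2v-2)$-consistent with $\mc C$. Each point lies in at most $N$ cones and one singleton, so $\Ldim(\mc C)=O_v(\log N)$.

Suppose that $Y$ is shattered and $|Y|=v+1$. If $x\preceq y$ for distinct $x,y\in Y$, then $Y\setminus\{x\}$ is not a trace: it is too large for type (a), and a concept of type (b) containing $y$ contains $x$. So $Y$ is an antichain, and all traces of size two come from type (b). For distinct $y,y'\in Y$, let $y\wedge y'$ be their longest common prefix.

Suppose that two such prefixes $y\wedge y'$ and $z\wedge z'$ are incomparable. Take a concept with trace $\{y,z\}$, with cones hanging off $\rho$. One of its cones contains $y'$ but not $y$. The root of this cone properly extends $y\wedge y'$, so $y\wedge y'\preceq\rho$. Likewise $z\wedge z'\preceq\rho$, a contradiction.

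So these prefixes form a chain. Let $y\wedge y'$ be the longest. Any cone containing two points of $Y$ then contains $y$. The trace $\{y,y'\}$ therefore needs a separate cone for each of the other $v-1$ points of $Y$, which is again a contradiction.
\end{proof}

\subsection{Two exponentials}

Now let $N=2^k$. The strings of a given length form a \emph{level}. A \emph{band} is the set of strings whose length lies in a dyadic interval $(a2^j,(a+1)2^j]\subseteq(0,N]$, where $a,j\ge0$ are integers. The bands form a binary tree under inclusion, with root $X$ and with the levels as leaves. Each point lies in only $k+1$ bands, so replacing cones by bands will gain a second exponential.

Let $\mc G_r$ be the class of symmetric differences of at most $r$ bands. Fix $m$ and put $\ell=4\lfloor\log m\rfloor+5$. We will use two counts for a set $Y$ of at most $m$ points. Since any two bands are nested or disjoint, the bands have at most $2m-1$ nonempty traces on $Y$, and so $\mc G_r$ has at most $(2m)^r$ traces on $Y$. The branches have at most $m+1$ traces on $Y$, as a nonempty trace is determined by its longest element.

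Call a linear order on $X$ \emph{admissible} if every band is an interval. Such an order also orders the levels. Given an admissible order and a set $S\subseteq X$, a \emph{segment} of $S$ is a nonempty set $I$ of consecutive elements of $S$. Its \emph{interior} $I^\circ\subseteq X$ is the union of the levels lying strictly between the level of $\min I$ and the level of $\max I$. Then $I^\circ\cap S\subseteq I$, and disjoint segments have disjoint interiors. As a branch meets each level once,
\begin{equation}\label{ends}
\text{every branch contains at most two points of } I\setminus I^\circ .
\end{equation}

The next lemma is a use of heavy path decomposition \cite{ST}.

\begin{lem}\label{order}
If $1\le|S|\le m$, then there is an admissible order in which $I^\circ\in\mc G_\ell$ for every segment $I$ of $S$.
\end{lem}

\begin{proof}
In each band which is not a level, put first the half containing fewer points of $S$, breaking ties arbitrarily. Order each level arbitrarily.

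Let $\Lambda$ be a level meeting $S$, and let $X=B_0\supset B_1\supset\dots\supset B_k=\Lambda$ be the bands containing it. The set $\Lambda^-$ of points preceding $\Lambda$ is the disjoint union of the sets $B_{i-1}\setminus B_i$ over those $i$ for which $B_i$ is the second half of $B_{i-1}$. For every other $i$ we have $|S\cap B_i|\le|S\cap B_{i-1}|/2$, which can happen at most $\lfloor\log m\rfloor$ times. So the indices in the union form at most $\lfloor\log m\rfloor+1$ runs of consecutive integers. Each run contributes the difference of two nested bands, and hence $\Lambda^-\in\mc G_{2\lfloor\log m\rfloor+2}$. A nonempty interior has the form $\Lambda_2^-\sd\Lambda_1^-\sd\Lambda_1$, where $\Lambda_1$ and $\Lambda_2$ are levels meeting $S$.
\end{proof}

Our concepts will be unions of levels, corrected at about $m/2$ points at most. We arrange that, in each short stretch of the sample, at most about a quarter of the points are added and at most a quarter are removed. On a set of points whose labels change rarely, only one kind of correction is of use in most stretches. This is what limits the VC-dimension.

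\begin{thm}\label{double}
For all sufficiently large $m$ and all $k\ge2$ there is a finite class $\mc C$ with
\[
\VC(\mc C)\le\frac m2+O(m^{4/5}\log m),\qquad \Ldim(\mc C)=O_m(\log k),\qquad \Ldim(\mc H_m)\ge2^k .
\]
The constant in the first bound is absolute.
\end{thm}

\begin{proof}
Put
\[
s=\lceil m^{2/5}\rceil,\quad t=\lceil m^{3/5}\rceil,\quad p=\lceil m/s\rceil,\quad q=\lceil m/t\rceil,\quad \eta=m^{-1/5}\log m,
\]
and assume that $m$ is large enough that $\eta\le\frac12$.

\emph{The class.} For each branch $f$ and each $S\subseteq X$ with $1\le|S|\le m$, we define one concept. Order $X$ by Lemma \ref{order} applied to $S$. Cut $S$ into at most $p$ segments of size at most $s$, which we call \emph{cells}.

Consider a cell $B$, and let $b=|B|$ and $a=|B\cap f|$. Regard $B$ as cyclically ordered. Each point of $B$ lies in $a$ of the $b$ rotations of an arc of $a$ points. By averaging, one of these arcs, $J_B$, has $|J_B\setminus f|\le a(b-a)/b\le b/4$. Since $|J_B|=|B\cap f|$, also $|(B\cap f)\setminus J_B|\le b/4$.

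Write each $J_B$ as a disjoint union of at most two segments, and let $W$ be the union of the interiors of all these segments. The interiors are disjoint, so $W\in\mc G_{2p\ell}$. Define
\[
E=S\cap(W\sd f),\qquad c_{f,S}=W\sd E .
\]
Thus $c_{f,S}$ agrees with $f$ on $S$ and with $W$ elsewhere. We have $W\cap B\subseteq J_B$, and $|(J_B\setminus W)\cap f|\le4$ by \eqref{ends}. Hence, for every cell $B$,
\begin{equation}\label{budget}
|(E\cap B)\setminus f|\le\frac{|B|}4,\qquad |E\cap B\cap f|\le\frac{|B|}4+4 .
\end{equation}

Let $\mc C$ be the class of all $c_{f,S}$. Every branch is $m$-consistent with $\mc C$, so $\Ldim(\mc H_m)\ge N=2^k$. Every concept is a Boolean combination of at most $2p\ell+m$ bands and singletons. So $\Ldim(\mc C)=O_m(\log k)$ by Lemma \ref{degree} and Fact \ref{closure}.

It remains to bound the VC-dimension. Let $Y$ be shattered, with $1\le n=|Y|\le m$. We choose a subset of $Y$ in two steps, and then examine a concept which has it as its trace.

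\emph{A slowly changing set.} Order $X$ by Lemma \ref{order} applied to $Y$, and cut $Y$ into at most $q$ segments $I_i$ of size at most $t$. Let $Z_0$ be the union of a random family of the interiors $I_i^\circ$, each included independently with probability $\frac12$. Then $Z_0\in\mc G_{q\ell}$.

For a branch $f$, let $\alpha(f)$ be the number of $y\in Y$ with $Z_0(y)=f(y)$. A point in one of the interiors is counted with probability $\frac12$. By \eqref{ends}, all but at most $2q$ of the other points are always counted. So the expectation of $\alpha(f)$ is at least $n/2-2q$. Moreover, $\alpha(f)$ is a sum of independent variables with values in $[0,|I_i|]$, and $\sum_i|I_i|^2\le tm$. Let $\gamma=\sqrt{tm\ln(m+1)}$. By Hoeffding's inequality, $\alpha(f)$ is more than $\gamma$ below its expectation with probability at most $(m+1)^{-2}$. The branches have at most $m+1$ traces on $Y$, so we can fix $Z_0$ with
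\begin{equation}\label{agree}
\alpha(f)\ge\frac n2-2q-\gamma\qquad\text{for every branch } f .
\end{equation}

\emph{Adding noise.} Let $R\subseteq Y$ contain each point independently with probability $\eta$, and put $Z=(Z_0\cap Y)\sd R$. For $W\in\mc G_{2p\ell}$ and a branch $f$, let
\[
U(W,f)=\{y\in Y\mid W(y)=f(y)\}.
\]
The probability that $Z$ agrees with $f$ on all of $U(W,f)$ is at most $(1-\eta)^{|U(W,f)|}$. This event depends only on the traces of $W$ and $f$ on $Y$, and there are at most $M=(m+1)(2m)^{2p\ell}$ pairs of traces. Let $u=\ln(4M)/\eta$. With probability at least $\frac34$, the following holds for all $W$ and $f$:
\begin{equation}\label{noise}
\text{if } Z \text{ agrees with } f \text{ on } U(W,f), \text{ then } |U(W,f)|\le u .
\end{equation}
By Markov's inequality, $|R|\le2\eta m$ with probability at least $\frac12$. Fix $R$ with both properties.

\emph{Counting corrections.} Since $Y$ is shattered, $Z$ is the trace of some concept $c=c_{f,S}=W\sd E$. At every point, $c$ agrees with $W$ or with $f$. So $c$ agrees with $f$ on $U=U(W,f)$, and $|U|\le u$ by \eqref{noise}. Let
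\[
T=\{y\in Y\setminus(R\cup U)\mid Z_0(y)=f(y)\}.
\]
For $y\in T$ we have $c(y)=Z(y)=Z_0(y)=f(y)\ne W(y)$. Hence $T\subseteq E\subseteq S$.

Now consider the order used to define $c_{f,S}$. It may differ from the order chosen for $Y$, but it is admissible. Since $Z_0$ is a symmetric difference of at most $q\ell$ bands, it changes value at most $2q\ell$ times along $S$. So $Z_0$ is constant on all but at most $2q\ell$ cells. If $Z_0$ is constant on the cell $B$, then $f$ is constant on $T\cap B$, and \eqref{budget} gives $|T\cap B|\le|B|/4+4$. Summing over the cells, and using \eqref{agree} for the lower bound, we obtain
\[
\frac n2-2q-\gamma-2\eta m-u\ \le\ |T|\ \le\ \frac m4+4p+2q\ell s .
\]
Each of $p$, $q$, $\gamma$, $\eta m$, $u$ and $q\ell s$ is $O(m^{4/5}\log m)$. Therefore $n\le m/2+O(m^{4/5}\log m)$. For large $m$ this is less than $m$. So no set of size $m$ is shattered, and the bound holds for all shattered sets.
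\end{proof}

We can now collect the upper and lower bounds.

\begin{thm}\label{main}
There are absolute constants $\kappa$ and $v_0$ such that the following hold for fixed $v,m\ge1$ and all sufficiently large $d$. The implied constants may depend on $v$, except in (ii).
\begin{description}
\item[(i)] If $m\le v$, then $L(v,m,d)=\infty$.
\item[(ii)] If $m>v$, then $L(v,m,d)\le2^{2^{O(d)}}$.
\item[(iii)] If $v\ge v_0$ and $v<m\le2v-\kappa v^{4/5}\log v$, then $L(v,m,d)=2^{2^{\Theta(d)}}$.
\item[(iv)] If $v<m\le2v-2$, then $L(v,m,d)\ge2^{\Omega(d)}$.
\item[(v)] If $m\ge2v$, then $L(v,m,d)=\Theta(d)$.
\end{description}
\end{thm}

\begin{proof}
For (i), let $\mc C$ consist of the subsets of size at most $v$ of an infinite set. Its VC-dimension and Littlestone dimension are $v$, and every set is $v$-consistent with it. Part (ii) is Corollary \ref{upper}.

For (iii), apply Theorem \ref{double} with $m_0=\lfloor2v-\kappa v^{4/5}\log v\rfloor$ and $k=\lfloor2^{\delta d}\rfloor$. Taking $\kappa$ and then $v_0$ large gives $\VC(\mc C)\le v$, and taking $\delta=\delta(v)>0$ small gives $\Ldim(\mc C)\le d$. Since $\mc H_m\supseteq\mc H_{m_0}$, we get $L(v,m,d)\ge2^k$, which matches (ii). Part (iv) follows in the same way from Proposition \ref{single} with $N=\lfloor2^{\delta d}\rfloor$.

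In (v), the upper bound is Corollary \ref{linear}. For the lower bound, take $\mc C$ to be the class of branches with $N=d$.
\end{proof}

\section{Stable hypothesis classes and saturation}\label{secapp}

\subsection{Consistency versus strong consistency}

The hypothesis class of \cite[Theorem 2.14]{CF} has consistency dimension at most $\Ldim(\mc C)+1$. If we ask only that the hypothesis class be stable, the Littlestone dimension disappears from the bound.

\begin{thm}\label{optimal}
For $v\ge1$, let $c(v)$ be least such that every stable $\mc C$ with $\VC(\mc C)\le v$ has a stable hypothesis class $\mc H$ with $\C(\mc C,\mc H)\le c(v)$. Define $s(v)$ in the same way using $\SC$. Then
\[
c(v)=v+1\qquad\text{and}\qquad 2v-2\le s(v)\le2v .
\]
\end{thm}

\begin{proof}
The equality follows from Corollary \ref{upper} and the class used for Theorem \ref{main}(i). The bound $s(v)\le2v$ follows from Theorem \ref{boolean} and Fact \ref{closure}. Since $s(v)\ge c(v)$, we need to prove $s(v)\ge2v-2$ only for $v\ge4$.

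Let $X$ be the set of all finite binary strings. For an infinite string $\rho$, let $P_\rho=\{\sigma\mid\sigma1\preceq\rho\}$ and $Q_\rho=\{\sigma\mid\sigma0\preceq\rho\}$. No two distinct strings lie both in a common $P_\rho$ and in a common $Q_{\rho'}$. Let $\mc C$ consist of the subsets of size at most $v-2$ of the sets $P_\rho$, and the complements of the subsets of size at most $v-2$ of the sets $Q_\rho$. It is a union of two classes of Littlestone dimension at most $v-2$, so it is stable.

Suppose that $Y$ is shattered and $|Y|=v+1$, and take distinct $x,y\in Y$. The trace $\{x,y\}$ omits $v-1$ points, so it comes from a concept of the first kind, and $x,y$ lie in a common $P_\rho$. The trace $Y\setminus\{x,y\}$ similarly puts them in a common $Q_{\rho'}$. This is impossible, so $\VC(\mc C)\le v$.

The partial function which is $1$ on $P_\rho$ and $0$ on $Q_\rho$ is $(2v-3)$-consistent with $\mc C$. A class extending all of these functions has infinite Littlestone dimension, witnessed by $x_\sigma=\sigma$. Hence no stable $\mc H$ has $\SC(\mc C,\mc H)\le2v-3$.
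\end{proof}

By \cite[Theorem 2.24]{CF}, a class of Littlestone dimension $d$ with $\C(\mc C,\mc H)\le c$, where $c\ge2$, can be learned with at most $(c-1)d+1$ equivalence and membership queries. For $\mc H_{d+1}$ this bound is $d^2+1$.

\begin{cor}
Suppose that $\VC(\mc C)=v\ge1$ and $\Ldim(\mc C)=d<\infty$. Then $\mc C$ can be learned with at most $vd+1$ equivalence and membership queries, using a stable hypothesis class of VC-dimension $v$.\footnote{If the VC-dimension of the hypothesis class is allowed to grow, then $O(d)$ equivalence queries suffice. Hanneke, Livni and Moran \cite{HLM} achieve this with a stable class of majority votes, whose VC-dimension they bound by $O(v^22^v)$.}
\end{cor}

\begin{proof}
Use $\mc H_{v+1}$. It has the same traces as $\mc C$ on sets of size at most $v+1$, so its VC-dimension is $v$. It is stable by Corollary \ref{upper}.
\end{proof}

\subsection{The threshold for $\epsilon$-saturation}

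Let $0<\epsilon<\frac12$. Call a set $g$ an \emph{$\epsilon$-majority} of $\mc F$ if there is a finitely supported probability measure on $\mc F$ such that, at each point, the members disagreeing with $g$ have measure less than $\epsilon$. The \emph{$\epsilon$-saturation} of $\mc C$ \cite[Definition 4.9]{MMM} is the least class which contains $\mc C$ and is closed under $\epsilon$-majorities.

\begin{cor}
Suppose that $\VC(\mc C)=v\ge1$ and $\Ldim(\mc C)=d<\infty$. If $\epsilon\le1/(v+1)$, then the $\epsilon$-saturation of $\mc C$ is stable, with dual Littlestone dimension at most $(6v+20)(\Ldim^*(\mc C)+1)$. If $\epsilon\le1/(2v)$, then its Littlestone dimension is $O_v(d)$.
\end{cor}

\begin{proof}
Let $\epsilon\le1/m$, and let $g$ be an $\epsilon$-majority of $\mc H_m$. Given at most $m$ points, the members which disagree with $g$ on one of them have measure less than $1$. So some member of $\mc H_m$, and hence some concept, agrees with $g$ on these points. Thus $g\in\mc H_m$, and $\mc H_m$ contains the $\epsilon$-saturation. Now apply Theorem \ref{dual} and Corollary \ref{upper} with $m=v+1$, and Corollary \ref{linear} with $m=2v$.
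\end{proof}

By the examples of \cite{MMM} for $\epsilon>1/(v+1)$, the range of $\epsilon$ in the first assertion is best possible.

\begin{thebibliography}{99}

\bibitem{ABMS} N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. In \emph{Conference on Learning Theory}, 2020. arXiv:2003.04509.

\bibitem{AK} N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Advances in Mathematics}, 96:103--112, 1992.

\bibitem{Ass} P. Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem{BCGS} J. L. Balc\'azar, J. Castro, D. Guijarro, and H.-U. Simon. The consistency dimension and distribution-dependent learning from queries. \emph{Theoretical Computer Science}, 288(2):197--215, 2002.

\bibitem{CF} H. Chase and J. Freitag. Bounds in query learning. In \emph{Conference on Learning Theory}, 2020. Numbering follows arXiv:1904.10122.

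\bibitem{GGKM} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. In \emph{Algorithmic Learning Theory}, 2021. arXiv:2007.03668.

\bibitem{HLM} S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{Conference on Learning Theory}, 2021. arXiv:2102.01646.

\bibitem{HL} P. Hatami and C. Lalov. Littlestone dimension and its dual. arXiv:2611.26721, revised version, 2026.

\bibitem{HW} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2:127--151, 1987.

\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{MMM} M. Malliaris, O. Medrano Mart\'in del Campo, and S. Moran. Epsilon-saturation for stable graphs and Littlestone classes. arXiv:2508.21807, 2025.

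\bibitem{MS} M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the American Mathematical Society}, 366(3):1551--1585, 2014.

\bibitem{Mat} J. Matou\v{s}ek. Bounded VC-dimension implies a fractional Helly theorem. \emph{Discrete and Computational Geometry}, 31:251--255, 2004.

\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\end{thebibliography}

\end{document}
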